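# Van Doesburg Confidence Machine: type-wise validity without rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondrian Confidence Machine makes errors with a prescribed probability given the current type and all earlier types and errors. It requires each type to be a rectangle in the product of time and the example space. We ask what it costs to drop this requirement, and show that it costs very little. For every taxonomy with $K$ types, however irregular, calibration over the type-preserving permutations keeps the guarantee and has cumulative regret $O(K\ln N)$ against a predictor that knows the distribution. We determine the best possible squared loss up to an absolute constant for every taxonomy, distribution and sequence of types. When the probabilities of the types are bounded below, we also find the exact worst-case constant in the regret. It is proportional to $2K-1$, compared with $K$ for a taxonomy that does not change with time, and the worst taxonomy is made of rectangles. The same argument determines the cumulative loss of weighted conformal prediction under an arbitrary sequence of known distribution shifts.

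## 1 Introduction

A taxonomy assigns a type to each example, and the rule for doing so may change from trial to trial: a hospital revises its risk categories, or a screening threshold drifts. Vovk, Lindsay, Nouretdinov and Gammerman [16] ask two things of a region predictor in this situation:

- it should be *valid*: given the current type $k$ and the earlier types and errors, it should err with probability $\delta_k$;
- it should *perform* well: its predictive regions should be small.

Their Mondrian Confidence Machine (MCM) is valid when every type is a rectangle, that is, a set of trials times a set of examples. It starts learning afresh in each rectangle. Cutting a general taxonomy into rectangles can therefore leave it with almost no data (§4.2).

Are the rectangles needed? Validity alone can be had without them, by comparing the data sequence with all its rearrangements that produce the same types. We call the resulting predictor the van Doesburg Confidence Machine (DCM), after the painter who added diagonals to Mondrian's style. The construction is not new. It is an instance of prediction in an on-line compression model [15], of weighted conformal prediction [13] applied conditionally on the types, and of the permutation method of Zheng and Jin [17, §2.5]. Such permutations are also classical in the analysis of truncated data [2].

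The real question is performance. The types of $N$ examples can carry $N\log_2K$ bits about their order, and conditioning on all of this might leave little to calibrate with. The calibration weights are ratios of permanents of matrices with no apparent structure. In §3 we prove the following.

- For every taxonomy and distribution, the expected relative entropy between the DCM weights and the uniform weights, *summed over $N$ trials*, is at most $\ln\binom{N+K-1}{K-1}$ (Theorem 1).
- Given any sequence of types, the least cumulative squared loss of a valid predictor lies between $\Lambda_N/12$ and $7\Lambda_N/2$, where $\Lambda_N$ is an explicit sum of reciprocal sample sizes (Theorem 2).
- At level $\delta$, the worst-case regret over taxonomies whose types have probabilities bounded below is asymptotically $(2K-1)\frac{\delta(1-\delta)}2\ln N$ (Theorem 3).

We know of no earlier performance guarantee for arbitrary taxonomies. The method of Sale and Ramdas [12] keeps only the examples that agree with the new one under all past rules, and there may be none. Zheng and Jin [17] prove validity and compare performance experimentally. The efficiency of weighted conformal prediction is understood for a single shift, where the permanents disappear (see, e.g., [10]); Plassier et al. [9] treat heterogeneous data by using different weights.

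The closest mathematical work is that of Han and Niles-Weed [6] and Liang and Han [8]. They bound the divergence between a randomly permuted independent sample and an i.i.d. one, and apply this to compound decision problems. We need instead the conditional law of the last example at each trial, and we obtain it from a telescoping identity for permanents. Proofs are in the appendix.

## 2 Type-wise region predictors

Examples $z_n=(x_n,y_n)$ are drawn independently from a distribution $P$ on a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. A *taxonomy* is any measurable function
$$\kappa:\mathbb N\times\mathbf Z\to\{1,\dots,K\}.$$
The type observed at trial $n$ is $k_n:=\kappa(n,z_n)$. The *cell* of $z$ at trial $n$ is
$$B_n(z):=\{z':\kappa(n,z')=\kappa(n,z)\},$$
and $B_n:=B_n(z_n)$. Only the partitions into cells matter in our bounds. Names of types can thus be reused, and $K$ need only bound the number of cells at a single trial. We call $\kappa$ *$\beta$-regular* if every non-empty cell has probability at least $\beta>0$.

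At trial $n$, a *region predictor* assigns to each possible example $z$ a p-value $p_n(z)\in[0,1]$. This is a measurable function of $z_1,\dots,z_{n-1},z$ and of random numbers independent of the data. Given significance levels $\delta_1,\dots,\delta_K\in(0,1)$, the predictor outputs
$$\Gamma_n:=\{y:p_n(x_n,y)>\delta_{\kappa(n,(x_n,y))}\}.$$
We write $p_n:=p_n(z_n)$, and $e_n:=\mathbf 1\{p_n\le\delta_{k_n}\}$ for the indicator of error. The predictor is *exact* if, for all $P$, all levels and all $n$,
$$\mathbb P(e_n=1\mid k_1,e_1,\dots,k_{n-1},e_{n-1},k_n)=\delta_{k_n}.\tag{1}$$
This is the property proved for MCM in [16, Theorem 1]. Our lower bounds use only its consequence $\mathbb P(e_n=1\mid k_1,\dots,k_n)=\delta_{k_n}$.

To measure performance, fix *strangeness functions* $a_n:\mathbf Z\to\mathbb R$. We assume that each has a continuous distribution under $P$; ties can be broken by adding a random coordinate to the objects. A predictor that knew $P$ would use the *ideal p-value*
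$$p_n^*:=P\bigl(\{z:a_n(z)\ge a_n(z_n)\}\mid B_n\bigr).$$
The *squared loss* of a predictor is
$$L_N:=\sum_{n=1}^N(p_n-p_n^*)^2.$$
When all levels equal $\delta$, put $e_n^*:=\mathbf 1\{p_n^*\le\delta\}$ and define the *regret*
$$R_N(\delta):=\sum_{n=1}^N\mathbb E\bigl[\,|e_n-e_n^*|\,|p_n^*-\delta|\,\bigr].\tag{2}$$
Each disagreement with the ideal predictor is charged its distance from the ideal threshold. If a predictor thresholds $a_n$ and its error probability given the past and the current type is $q$, the $n$th term is $\frac12\mathbb E(q-\delta)^2$. In general, $\int_0^1R_N(\delta)\,d\delta=\frac12\mathbb EL_N$.

We write $H_N:=\sum_{n\le N}1/n$, KL for relative entropy, and TV for total variation distance. Pinsker's inequality states that $\mathrm{TV}^2\le\frac12\mathrm{KL}$.

## 3 Van Doesburg Confidence Machine

A *strangeness measure* is a family of measurable maps $(z_1,\dots,z_n)\mapsto(\alpha_1,\dots,\alpha_n)\in\mathbb R^n$ that commute with permutations. Examples are the nearest neighbour measure of [16] and $\alpha_j:=a_n(z_j)$.

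The type-preserving permutations of $\{1,\dots,n\}$ form the set
$$\Sigma_n:=\{\sigma:\kappa(i,z_{\sigma(i)})=\kappa(i,z_i)\text{ for all }i\le n\}.$$
It contains the identity but need not be a group. Put
$$\pi_n(j):=\frac{\#\{\sigma\in\Sigma_n:\sigma(n)=j\}}{\#\Sigma_n}.\tag{3}$$
The *DCM* is the predictor with
$$p_n:=\sum_{j=1}^n\pi_n(j)\bigl(\mathbf 1\{\alpha_j>\alpha_n\}+\tau_n\mathbf 1\{\alpha_j=\alpha_n\}\bigr),\tag{4}$$
where the $\tau_n$ are independent and uniform on $[0,1]$. The value $p_n(z)$ is obtained by putting $z$ in place of $z_n$ throughout.

**Proposition 1** *For every taxonomy, strangeness measure and $P$, the p-values of DCM are independent, uniform on $[0,1]$, and jointly independent of the sequence of types. In particular, DCM is exact.*

A simpler predictor reclassifies the old examples by today's rule and weights those in today's cell equally:
$$m_n:=\#\{j\le n:z_j\in B_n\},\qquad u_n(j):=\mathbf 1\{z_j\in B_n\}/m_n.$$
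Replacing $\pi_n$ by $u_n$ in (4) gives the *retrospective* p-values $\tilde p_n(z)$. These are what MCM would output had today's partition always been in force.

The retrospective predictor is not exact. For instance, let the labels be uniform on $[0,1]$, with small labels strange. Let the first type say whether $y_1\le1/2$, and let there be only one type at trial 2. At level $1/2$, the probability of error at trial 2 is $1/4$ or $3/4$, depending on $k_1$.

Our first theorem says that the total correction needed for exactness is always small.

**Theorem 1** *For every taxonomy with $K$ types, every $P$ and every $N$,*
$$\sum_{n=1}^N\mathbb E\,\mathrm{KL}(\pi_n\|u_n)\le\ln\binom{N+K-1}{K-1}\le(K-1)H_N.$$
*The same holds when $z_1,\dots,z_N$ is a uniformly random ordering of a fixed list.*

The size of a predictive region also depends on the p-values of false labels, which may be impossible under $P$. The second part of the next corollary covers them.

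**Corollary 1** *For every strangeness measure, $\sum_{n\le N}\mathbb E(p_n-\tilde p_n)^2\le\frac12(K-1)H_N$. If $\kappa$ is $\beta$-regular, then for every $z\in\mathbf Z$,*
$$\sum_{n=1}^N\mathbb E\,|p_n(z)-\tilde p_n(z)|\le\beta^{-1}H_N\sqrt{(K-1)N}.\tag{5}$$

Suppose $\mathbf Y$ is finite and $\epsilon>0$. Integrate (5) over the object, sum over the labels, and apply Markov's inequality. The DCM region then lies between the retrospective regions at levels $\delta_k\pm\epsilon$ at all but $O(\sqrt N\ln N)$ of the first $N$ trials, in expectation. So, up to an arbitrarily small change of levels, exactness does not affect the long-run expected frequencies of uncertain predictions (those with several labels) or empty ones.

From now on DCM uses $\alpha_j=a_n(z_j)$. Given the types, put
$$f_n:=\frac{\mathbf 1_{B_n}}{P(B_n)},\qquad\Lambda_N:=\sum_{n=1}^N\int\frac{f_n^2}{f_1+\dots+f_n}\,dP,\tag{6}$$
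with $0/0:=0$. If $\kappa$ does not change with time, the $n$th term is $1/m_n$. In general it is the reciprocal of an effective sample size.

**Theorem 2** *For every taxonomy, every $P$, and every sequence of types of positive probability, DCM satisfies*
$$\tfrac1{12}\Lambda_N\le\mathbb E[L_N\mid k_1,\dots,k_N]\le\tfrac72\Lambda_N,\tag{7}$$
*and no exact predictor has a smaller conditional expected loss. Moreover, $\Lambda_N\le H_N/\min_{n\le N}P(B_n)$, and DCM always has $\mathbb EL_N\le\frac23KH_N$.*

For the regret we can find the exact worst case.

**Theorem 3** *Fix $K$, $\delta\in(0,1)$ and $\beta\in(0,\delta/K]$, and let $N\ge2$. The implied constants below depend only on $K,\delta,\beta$.*

*(a) For every $P$ and every $\beta$-regular taxonomy with $K$ types, DCM satisfies*
$$R_N(\delta)\le(2K-1)\,\frac{\delta(1-\delta)}2\ln N+O\bigl((\ln N)^{3/4}\bigr).$$

*(b) For each $N$ there are a distribution, a strangeness function, and a $\beta$-regular taxonomy with $K$ types that changes only once, for which every exact predictor satisfies*
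$$R_N(\delta)\ge(2K-1)\,\frac{\delta(1-\delta)}2\ln N-O(1).$$

## 4 Special cases

### 4.1 Mondrian compositions

If $\kappa$ does not change with time, then $\pi_n=u_n$ and DCM is MCM. With $K$ cells of positive probability, the best regret is
$$K\,\frac{\delta(1-\delta)}2\ln N+O(1),$$
by (14) and (18) below. Arbitrary changes of the taxonomy therefore cost at most a factor $2-1/K$ asymptotically.

Now divide time into a fixed number $J$ of equal strips, each with its own partition into $K$ such cells. MCM restarts in every rectangle, so its coefficient is $JK$. The coefficient of DCM is at most $2K-1$, whatever $J$ is.

### 4.2 A taxonomy with no large rectangles

Let the object be an infinite sequence of independent fair bits, and let the type at trial $n$ be its $n$th bit. Suppose we refine this taxonomy into rectangles over the first $N$ trials. Each rectangle $A\times B$ has $P(B)\le2^{-|A|}$.

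The probability that the new example has a predecessor in its rectangle is then at most $(|A|-1)2^{-|A|}\le1/4$. Without a predecessor MCM outputs $p_n=\tau_n$, so it has $\mathbb EL_N\ge N/16$. DCM has $\mathbb EL_N\le\frac43H_N$.

### 4.3 The worst taxonomy

Theorem 3(b) uses the uniform distribution on $\{1,\dots,K\}\times[0,1]$ and $a_n(x,y):=-y$. With $M:=\lfloor N/2\rfloor$, let
$$\kappa(n,(x,y)):=\begin{cases}K&\text{if }n\le M\text{ and }y>\delta,\\x&\text{otherwise.}\end{cases}\tag{8}$$
In the first half the predictor has $K$ quantiles to learn. In the second half it needs $P(y\le\delta\mid x=k)$. For $k<K$, the relevant count from the first half is determined by the types. An exact predictor cannot use it and has to learn these $K-1$ probabilities again.

This example also shows why our upper bounds must be cumulative. At trial $M+1$ the term of $\Lambda_N$ is typically of order $1/N$. But if $k_{M+1}<K$, the unordered examples and the types reveal $e^*_{M+1}$, and the loss at that trial is of order 1.

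### 4.4 Known distribution shifts

Let the $z_n$ be independent with arbitrary densities $f_n$ with respect to $P$. Weighted conformal prediction [13] uses (4) with
$$\pi_n(j)\propto\sum_{\sigma:\,\sigma(n)=j}\ \prod_{i=1}^nf_i(z_{\sigma(i)}).\tag{9}$$
Each $f_i$ need only be known up to a constant factor. Define $p_n^*$ using the distribution $f_n\,dP$ in place of $P(\cdot\mid B_n)$, and define $\Lambda_N$ by the sum in (6).

**Proposition 2** *For every sequence of densities, weighted conformal prediction satisfies*
$$\tfrac1{12}\Lambda_N\le\mathbb EL_N\le\tfrac72\Lambda_N\le\tfrac72H_N\int\max_{n\le N}f_n\,dP.$$

In particular, data from $S$ sources, arriving in any fixed order, give loss at most $\frac72SH_N$. No overlap between the sources and no bound on the densities is needed.

## 5 Computation

The permanents in (3) need not be evaluated. The elements of $\Sigma_n$ are the perfect matchings of a bipartite graph. Göbel, Liu, Manurangsi and Pappik [4, Theorem 2], building on [7], show that an exactly uniform perfect matching of a bipartite graph can be sampled in expected polynomial time.

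As in a Monte Carlo test [3], draw $n^4$ independent uniform elements of $\Sigma_n$ and add the identity. Replace $\pi_n$ in (4) by the empirical distribution of $\sigma(n)$ over these permutations, and call the result $\hat p_n(z)$.

**Proposition 3** *This predictor is exact. Given the scores and the values $\kappa(i,z_j)$, each p-value takes expected polynomial time. It satisfies $\mathbb E(\hat p_n(z)-p_n(z))^2\le n^{-4}$ conditionally on any data, and its regret differs from that of DCM by at most an absolute constant.*

## 6 Conclusion

Rectangles make type-wise valid prediction easy to compute. They are not needed for good performance, and taxonomies without them are no harder in the worst case.

Theorems 2 and 3 concern strangeness functions fixed in advance. For strangeness measures learned from the data, we have proved only the comparison with the retrospective predictor in Corollary 1. The polynomial in Proposition 3 has high degree, and a practical algorithm with the same guarantees remains to be found.

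## A Appendix: Proofs

### A.1 Validity

The arguments in this subsection are standard (cf. [15, 16, 5]).

Conditioning on the *bag* at trial $n$ means conditioning on all symmetric measurable functions of $z_1,\dots,z_n$. Let $\mathcal G_n$ be generated by the bag and $k_1,\dots,k_n$. Let $\tilde{\mathcal G}_n\subseteq\mathcal G_n$ be generated by the bag and $k_n$.

Given the bag, all orderings are equally likely. Given $\mathcal G_n$, all orderings that produce the observed types are equally likely. Hence the last example is drawn from the bag with weights $\pi_n$ given $\mathcal G_n$, and with weights $u_n$ given $\tilde{\mathcal G}_n$.

**Proof of Proposition 1.** Formula (4) is the randomized probability integral transform of $-\alpha_n$ given $\mathcal G_n$. So $p_n$ is uniform given $\mathcal G_n$. It stays uniform if we also condition on the independent variables $(z_i,\tau_i)$, $n<i\le N$.

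These variables and $\mathcal G_n$ determine $k_1,\dots,k_N$. They also determine $p_{n+1},\dots,p_N$, which for fixed types are symmetric in $z_1,\dots,z_n$. Thus $p_n$ is uniform given $k_1,\dots,k_N,p_{n+1},\dots,p_N$. As this holds for all $n\le N$ and all $N$, the proposition follows. ∎

**Proof of Proposition 3.** Given $\mathcal G_n$, the score $\alpha_n$ and the $n^4$ sampled scores are i.i.d., so $\hat p_n$ is uniform. Without changing the joint law of p-values and types, we may generate the sampled scores by applying their $\mathcal G_n$-measurable quantile function to fresh uniform variables. The preceding proof then applies, with these variables included in $\tau_n$.

Given the data and $\tau_n$, the value $\hat p_n(z)$ is the average of $\tau_n$ and $n^4$ independent $[0,1]$-valued variables with mean $p_n(z)$. Its mean squared error is at most $(1+n^4/4)/(n^4+1)^2\le n^{-4}$.

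The two predictors disagree about an error at level $\delta$ with probability at most
$$\mathbb P(|p_n-\delta|\le n^{-4/3})+\mathbb P(|\hat p_n-p_n|>n^{-4/3})\le3n^{-4/3},$$
which is summable. ∎

**Lemma 1** *For every exact predictor, $p_n$ is uniform given $\mathcal G_n$.*

**Proof.** Fix $\delta$ and cells $C_1,\dots,C_n$ of trials $1,\dots,n$. Let $\phi(z_1,\dots,z_n)$ be the probability of $p_n\le\delta$ over the predictor's random numbers, and put
$$\psi:=(\phi-\delta)\prod_i\mathbf 1_{C_i}(z_i).$$
By (1), $\int\psi\,dQ^n=0$ for every distribution $Q$.

Let $Q$ put masses $t_1,\dots,t_n$ on arbitrary points $z_1,\dots,z_n$. The integral is a homogeneous polynomial in the $t_j$ that vanishes on the simplex, and hence identically. Its coefficient of $t_1\cdots t_n$ gives $\sum_\sigma\psi(z_{\sigma(1)},\dots,z_{\sigma(n)})=0$. This says that $\mathbb P(p_n\le\delta\mid\mathcal G_n)=\delta$. Apply it to all rational $\delta$. ∎

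### A.2 Proofs of Theorem 1 and Corollary 1

We reveal a random matching one edge at a time, as in the entropy proof of Bregman's theorem [11], and compare the result with a lower bound on the number of matchings.

**Proof of Theorem 1.** An i.i.d. sample is a uniformly random ordering of an i.i.d. list. It therefore suffices to treat a fixed list, whose $N$ items we regard as distinct.

Put $D_n:=\#\Sigma_n$ and $D_0:=1$. The elements of $\Sigma_n$ that fix $n$ correspond to those of $\Sigma_{n-1}$, so $\pi_n(n)=D_{n-1}/D_n$. Viewed as distributions on the items, $\pi_n$ and $u_n$ are $\mathcal G_n$-measurable, and $\pi_n$ is the conditional law of the last item. Hence
$$\mathbb E\,\mathrm{KL}(\pi_n\|u_n)=\mathbb E\ln\frac{\pi_n(n)}{u_n(n)}=\mathbb E\ln\frac{m_nD_{n-1}}{D_n}.$$

Let $q_n$ be any distribution on the types that is positive on those possible at trial $n$. The sum over $n$ telescopes to
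$$\sum_{n=1}^N\mathbb E\ln\frac{m_n}{nq_n(k_n)}+\mathbb E\ln\frac{\prod_nq_n(k_n)}{D_N/N!}.$$
Now $D_N/N!$ is the probability of the observed sequence of types. So the last expectation is minus a relative entropy, and
$$\sum_{n=1}^N\mathbb E\,\mathrm{KL}(\pi_n\|u_n)\le\sum_{n=1}^N\mathbb E\ln\frac{m_n}{nq_n(k_n)}.\tag{10}$$

Take $q_n(k)$ to be the fraction of the list that has type $k$ at trial $n$. Given $k_n=k$, each earlier item lies in $B_n$ with probability at most $q_n(k)$. Therefore
$$\mathbb E\frac{m_n}{nq_n(k_n)}\le\sum_k\frac{1+(n-1)q_n(k)}n=\frac{n+K-1}n.$$
Jensen's inequality and $\prod_{n\le N}\frac{n+K-1}n=\binom{N+K-1}{K-1}$ give the first bound. The second follows from $\ln(1+x)\le x$. ∎

**Proof of Corollary 1.** Put $T_n:=\mathrm{TV}(\pi_n,u_n)$. By (4), $|p_n-\tilde p_n|\le T_n$. The first claim follows from Pinsker's inequality and Theorem 1.

For (5), write $\mathbb E_n^z$ for expectation when $z_1,\dots,z_{n-1}$ are i.i.d. and $z_n=z$. Form a list from a marked copy of $z$ and $N-1$ i.i.d. examples, and order it at random. Let $I$ be the position of the marked item. Include the list and the identities of its items in the bag, and put $\omega_n:=\mathbb P(I=n\mid\mathcal G_n)$.

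On $\{I=n\}$ we have $\omega_n=\pi_n(n)$. Since $T_n$ and $\omega_n$ are $\mathcal G_n$-measurable,
$$\mathbb E_n^zT_n=N\,\mathbb E[\omega_nT_n],\qquad\mathbb E_n^z\pi_n(n)=N\,\mathbb E\omega_n^2.$$
The Cauchy–Schwarz inequality, Pinsker's inequality and Theorem 1 for lists give
$$\sum_n\mathbb E_n^zT_n\le\Bigl(N\sum_n\mathbb E_n^z\pi_n(n)\Bigr)^{1/2}\Bigl(\tfrac12(K-1)H_N\Bigr)^{1/2}.\tag{11}$$

It remains to bound $\mathbb E_n^z\pi_n(n)$. Put $C_i:=B_i(z)$ and $s:=\#\{i<n:z_i\in C_i\cap C_n\}$. For $\sigma\in\Sigma_{n-1}$ and any $i$ with $z_{\sigma(i)}\in C_i\cap C_n$, swapping positions $i$ and $n$ gives an element of $\Sigma_n$. These elements are distinct, and none fixes $n$. Thus
$$D_n/D_{n-1}\ge1+\mathbb E[s\mid\mathcal G_{n-1}].$$

The variable $s$ is a sum of independent Bernoulli variables, with mean $\mu=\sum_{i<n}P(C_i\cap C_n)$. By Jensen's inequality,
$$\mathbb E_n^z\pi_n(n)\le\mathbb E\frac1{1+s}=\int_0^1\mathbb E\,t^s\,dt\le\int_0^1e^{-\mu(1-t)}dt\le\frac2{1+\mu}.$$
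Put $V_n:=\sum_{i\le n}\mathbf 1_{C_i}$. Then $1+\mu\ge\int_{C_n}V_n\,dP$, and Cauchy–Schwarz gives
$$\int_{C_n}V_n\,dP\int_{C_n}V_n^{-1}\,dP\ge\beta^2.$$
Since $\sum_n\mathbf 1_{C_n}/V_n\le H_N$ pointwise, we get $\sum_n\mathbb E_n^z\pi_n(n)\le2H_N/\beta^2$. Substituting in (11) proves (5). ∎

### A.3 Proofs of Proposition 2 and Theorem 2

Given the types, the examples are independent with the densities $f_n$ of (6), and (3) coincides with (9). We therefore work in the setting of §4.4, where $\pi_n$ is the law of the last example given the bag.

Put
$$F_n:=f_1+\dots+f_n,\qquad\rho_n:=f_n/F_n,\qquad\lambda_n:=\int f_n\rho_n\,dP,$$
so that $\Lambda_N=\sum_n\lambda_n$. We compare $\pi_n$ with the mixture weights familiar from biased sampling [14]:
$$S_n:=\sum_{j\le n}\rho_n(z_j),\qquad w_n(j):=\rho_n(z_j)/S_n.$$
For every bounded $h$, independence gives
$$\mathbb E\sum_{j\le n}(\rho_nh)(z_j)=\int f_nh\,dP,\qquad\operatorname{Var}\sum_{j\le n}(\rho_nh)(z_j)\le\int f_n\rho_nh^2\,dP.\tag{12}$$
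In particular, $\mathbb ES_n=1$ and $\operatorname{Var}S_n\le\lambda_n$.

**Lemma 2** $\ \sum_{n\le N}\mathbb E\,\mathrm{KL}(\pi_n\|w_n)\le\Lambda_N$.

**Proof.** None of $\pi_n,w_n,\Lambda_N$ depends on the dominating measure. So we may take densities with respect to the average $\nu$ of the $N$ distributions, which makes $F_N\equiv N$.

In this proof put $D_n:=\sum_\sigma\prod_{i\le n}f_i(z_{\sigma(i)})$ and $D_0:=1$. All the logarithms below are integrable, because $f_n\ln f_n$ is bounded and
$$f_n\le F_n\le N,\qquad f_n(z_n)/N\le S_n\le n,\qquad\prod_{i\le n}f_i(z_i)\le D_n\le n!\,N^n.$$
We have $\pi_n(n)=f_n(z_n)D_{n-1}/D_n$. Telescoping as before,
$$\sum_n\mathbb E\,\mathrm{KL}(\pi_n\|w_n)=\sum_n\int f_n\ln F_n\,d\nu+\sum_n\mathbb E\ln S_n-\mathbb E\ln D_N.$$

By Jensen's inequality, $\mathbb E\ln S_n\le0$. Symmetrizing the integrand gives $\mathbb E[N!/D_N]=\nu^N\{D_N>0\}\le1$, so $\mathbb E\ln D_N\ge\ln N!$.

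Finally, the inequality $\ln x\ge1-1/x$ gives
$$F_n\ln F_n-F_{n-1}\ln F_{n-1}\ge f_n\ln F_n+f_n-f_n^2/F_n,$$
with $0\ln0:=0$. Summing and integrating,
$$\sum_n\int f_n\ln F_n\,d\nu\le N\ln N-N+\Lambda_N\le\ln N!+\Lambda_N.$$
Together the three estimates prove the lemma. ∎

**Reduction to distribution functions.** Let $g_n(z)$ be the probability of $\{a_n\ge a_n(z)\}$ under $f_n\,dP$. Then $p_n^*=g_n(z_n)$, and this variable is uniform. Let $\Phi$ be its distribution function given the bag.

Among variables $p$ that are uniform given the bag, the conditional mean of $(p-p_n^*)^2$ is minimized by the monotone coupling $p_n^*=\Phi^{-1}(p)$. The p-value (4) is such a coupling. The minimum equals
$$\int_0^1(\Phi^{-1}(v)-v)^2dv=\int_0^1(\Phi(t)-t)^2dt,$$
since both sides are twice the integral of $|t-v|$ over the region between the graph of $\Phi$ and the diagonal. By Lemma 1, this proves the optimality claim in Theorem 2.

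Put $h_t:=\mathbf 1\{g_n\le t\}-t$, suppressing the index $n$, and
$$\xi_t:=\sum_j\pi_n(j)h_t(z_j)=\Phi(t)-t,\qquad\zeta_t:=\sum_j(\rho_nh_t)(z_j),\qquad v_t:=\int f_n\rho_nh_t^2\,dP.$$
We have shown that $\mathbb E(p_n-p_n^*)^2=\int_0^1\mathbb E\xi_t^2\,dt$. By (12), $\mathbb E\zeta_t=0$ and $\mathbb E\zeta_t^2\le v_t$. Also,
$$\int_0^1h_t^2\,dt=\frac{g_n^3+(1-g_n)^3}3\in\Bigl[\frac1{12},\frac13\Bigr].\tag{13}$$

**Lower bound.** This is a Cramér–Rao argument. The variable $\zeta_t$ is a function of the bag, while $h_t(z_n)$ is centred and independent of the earlier examples. Hence
$$\mathbb E[\xi_t\zeta_t]=\mathbb E[h_t(z_n)\zeta_t]=v_t.$$
Cauchy–Schwarz gives $\mathbb E\xi_t^2\ge v_t$, and (13) gives $\mathbb E(p_n-p_n^*)^2\ge\lambda_n/12$.

**Upper bound.** Put $\eta_t:=\zeta_t/S_n=\sum_jw_n(j)h_t(z_j)$ and write
$$\xi_t=(\xi_t-\eta_t)+(1-S_n)\eta_t+\zeta_t.$$
We bound each term in the norm whose square is $\sum_n\int_0^1\mathbb E(\cdot)^2dt$.

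- Since $|\xi_t-\eta_t|\le\mathrm{TV}(\pi_n,w_n)$, Lemma 2 bounds the first squared norm by $\Lambda_N/2$.
- By (13) and convexity, $\int\eta_t^2dt\le1/3$. As $\operatorname{Var}S_n\le\lambda_n$, the second is at most $\Lambda_N/3$.
- By (13) and $\mathbb E\zeta_t^2\le v_t$, the third is at most $\Lambda_N/3$.

Thus $\mathbb EL_N\le(1/\sqrt2+2/\sqrt3)^2\Lambda_N\le\frac72\Lambda_N$.

**The size of $\Lambda_N$.** The function $\sum_nx_n^2/(x_1+\dots+x_n)$ is continuous and convex on $[0,b]^N$. Its maximum is attained at a vertex, and so is at most $bH_N$. Hence $\Lambda_N\le H_N\int\max_nf_n\,dP$. This completes the proof of Proposition 2 and of the conditional statements in Theorem 2.

**The unconditional bound.** Return to i.i.d. data, and put
$$\tilde\xi_t:=\mathbb E[\xi_t\mid\tilde{\mathcal G}_n]=\sum_ju_n(j)h_t(z_j).$$
Given $k_n$ and the set of indices $j$ with $z_j\in B_n$, the corresponding values $g_n(z_j)$ are independent and uniform. So $\mathbb E\tilde\xi_t^2=t(1-t)\,\mathbb E(1/m_n)$.

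Given a current cell of probability $b$, we have $m_n-1\sim\mathrm{Bin}(n-1,b)$, and $1/m_n$ has mean at most $1/(nb)$. Thus $\mathbb E(1/m_n)\le K/n$. By orthogonality and Theorem 1,
$$\mathbb EL_N=\sum_n\int_0^1\bigl(\mathbb E\tilde\xi_t^2+\mathbb E(\xi_t-\tilde\xi_t)^2\bigr)dt\le\Bigl(\frac K6+\frac{K-1}2\Bigr)H_N\le\frac23KH_N.\qquad∎$$

### A.4 Proof of Theorem 3(a)

Put $c:=\delta(1-\delta)$. Pinsker's inequality would lose the constant, so we use the following transportation inequality instead. Its proof follows the dual method of [1].

**Lemma 3** *Let $V$ have law $\mu$ on $[0,1]$, let $t\in[0,1]$ satisfy $\mu[0,t]=\delta$, and let $U$ be the uniform distribution. Then*
$$\mathbb E\bigl[(\mathbf 1\{V\le t\}-\mathbf 1\{V\le\delta\})(V-\delta)\bigr]\le c\,\mathrm{KL}(\mu\|U).$$

**Proof.** The left-hand side is $\int\psi\,d\mu$, where
$$\psi(v):=\delta(t-\delta)-(t-v)_++(\delta-v)_+.$$
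The Donsker–Varadhan inequality gives
$$\int\psi\,d\mu\le c\,\mathrm{KL}(\mu\|U)+c\ln\int_0^1e^{\psi/c}dv.$$
It suffices to show that the last integral is at most 1.

The expression $\psi$ is unchanged by $(v,t,\delta)\mapsto(1-v,1-t,1-\delta)$. So we may assume $t=\delta+cx$ with $x\ge0$. Direct integration gives
$$\int_0^1e^{\psi/c}dv=e^{\delta x}\bigl(\delta^2e^{-x}+1-\delta^2-cx\bigr).$$
The bracket and $e^{-\delta x}$ have the same value and derivative at $x=0$. Their second derivatives are $\delta^2e^{-x}$ and $\delta^2e^{-\delta x}$. Hence the bracket is at most $e^{-\delta x}$. ∎

Let $r_n$ be the $n$th term of (2), and put $\tilde e_n:=\mathbf 1\{\tilde p_n\le\delta\}$. Since $\mathbb Ee_n=\delta$,
$$r_n=\mathbb E[(e_n-e_n^*)(p_n^*-\delta)]=\mathbb E[e_np_n^*]-\delta^2/2.$$

Write $m=m_n$. Let $U_{(1)}<\dots<U_{(m)}$ be the values of $g_n$ on the examples lying in $B_n$. Given $k_n$ and $m$, these are uniform order statistics. Given $\tilde{\mathcal G}_n$, the variable $\tilde p_n$ is uniform, and $p_n^*=U_{(\lceil m\tilde p_n\rceil)}$ almost surely. Define
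$$\Delta(v):=U_{(\lceil mv\rceil)}-U_{(\lceil m\delta\rceil)}-(v-\delta).$$
Because $\mathbb E[e_n-\tilde e_n\mid\tilde{\mathcal G}_n]=0$, we have $r_n=\tilde r_n+d_n+\epsilon_n$, where
$$\tilde r_n:=\mathbb E[\tilde e_np_n^*]-\frac{\delta^2}2,\qquad d_n:=\mathbb E[(e_n-\tilde e_n)(\tilde p_n-\delta)],\qquad\epsilon_n:=\mathbb E[(e_n-\tilde e_n)\Delta(\tilde p_n)].$$
We will use $\mathbb Em^{-1}\le K/n$ and the binomial bound $\mathbb Em^{-2}\le2/(n\beta)^2$.

**The retrospective term.** Let $\theta$ be the fractional part of $m\delta$. Since $U_{(i)}$ has conditional mean $i/(m+1)$,
$$\tilde r_n=\mathbb E\int_0^\delta\frac{\lceil mv\rceil}{m+1}\,dv-\frac{\delta^2}2=\mathbb E\Bigl[\frac c{2(m+1)}+\frac{\theta(1-\theta)}{2m(m+1)}\Bigr]\le\frac{cK}{2n}+O(n^{-2}).\tag{14}$$

**The price of exactness.** Given $\mathcal G_n$, the variable $\tilde p_n$ has density $m\pi_n(j)$ on the interval of length $1/m$ corresponding to the rank of $z_j$. Its relative entropy from $U$ is therefore $\mathrm{KL}(\pi_n\|u_n)$.

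Moreover, $p_n$ is the conditional distribution function of $\tilde p_n$ evaluated at $\tilde p_n$. So $e_n=\mathbf 1\{\tilde p_n\le t\}$ for a $\mathcal G_n$-measurable $t$, and Lemma 3 gives $d_n\le c\,\mathbb E\,\mathrm{KL}(\pi_n\|u_n)$.

Now use (10) with $q_n(k):=\mathbb P(k_n=k)$, averaged over the list. Given a current cell of probability $b\ge\beta$, the variable $X:=m/(nb)-1$ satisfies
$$\mathbb EX=\frac{1-b}{nb},\qquad\mathbb EX^2=\frac{1-b}{nb}+O(n^{-2}),\qquad\mathbb EX^3=O(n^{-2}).$$
Apply $\ln(1+X)\le X-X^2/2+X^3/3$ and average over the cells. The $n$th term on the right of (10) is then at most $(K-1)/(2n)+O(n^{-2})$. Hence
$$\sum_{n\le N}d_n\le\frac{c(K-1)}2\ln N+O(1).\tag{15}$$

**The remainder.** Put $W(v):=|v-\delta|+1/m$ and $i:=|\lceil mv\rceil-\lceil m\delta\rceil|$, so that $i\le mW(v)$. The distance between the two order statistics in $\Delta(v)$ is zero if $i=0$, and has the $\mathrm{Beta}(i,m+1-i)$ distribution otherwise.

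Its mean $i/(m+1)$ is within $2/m$ of $|v-\delta|$. Its fourth central moment is at most $9i^2/m^4$, because its variance is at most $i/m^2$ and a beta distribution with both parameters at least 1 has kurtosis at most 9. Thus
$$\mathbb E[\Delta(v)^4\mid k_n,m]=O\bigl(W(v)^2/m^2\bigr).$$

Write $W:=W(\tilde p_n)$. Then
$$\mathbb E[\,|e_n-\tilde e_n|W]\le d_n+K/n,\qquad\mathbb E[W^{-1}\mid m]\le2\ln(m+1).$$
Given $k_n$ and $m$, the variable $\tilde p_n$ is independent of the order statistics. By Hölder's inequality,
$$|\epsilon_n|\le\Bigl(d_n+\frac Kn\Bigr)^{3/4}\Bigl(\mathbb E\frac{\Delta(\tilde p_n)^4}{W^3}\Bigr)^{1/4}\le C\Bigl(d_n+\frac Kn\Bigr)^{3/4}\Bigl(\frac{\ln(n+1)}{n^2}\Bigr)^{1/4},$$
where $C$ depends only on $\beta$. Hölder's inequality for the sum over $n$, together with (15), gives
$$\sum_{n\le N}|\epsilon_n|=O\bigl((\ln N)^{3/4}\bigr).\tag{16}$$
Summing (14) and adding (15) and (16) proves part (a). ∎

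### A.5 Proof of Theorem 3(b)

Fix an exact predictor and condition on $k_1,\dots,k_n$. Suppose that some bounded symmetric function of $z_1,\dots,z_n$ then has the form
$$\text{constant}+e_n^*+T,$$
where $T\sim\mathrm{Bin}(\ell,\delta)$ is independent of $z_n$. We claim that the conditional regret $r$ at trial $n$ satisfies
$$r\ge\varphi(\ell):=\frac{c^2}{2(1+\sqrt{c\ell})^2}.\tag{17}$$

Put $Y:=T-\ell\delta$. Lemma 1 gives $\mathbb E[(e_n-\delta)(Y+e_n^*)]=0$, whereas $\mathbb E[(e_n^*-\delta)(Y+e_n^*)]=c$. So
$$c=\mathbb E[(e_n^*-e_n)(Y+e_n^*)].$$
Let $\gamma:=|p_n^*-\delta|$. For any $s>0$, the integrand is at most
$$s\gamma\,|e_n-e_n^*|+e_n^*(Y+1-s\gamma)_++(1-e_n^*)(-Y-s\gamma)_+.$$
Since $p_n^*$ is uniform and independent of $Y$,
$$c\le sr+\frac{\mathbb E[(Y+1)_+^2+(-Y)_+^2]}{2s}\le sr+\frac{\mathbb E(1+|Y|)^2}{2s}\le sr+\frac{(1+\sqrt{c\ell})^2}{2s}.$$
Optimizing over $s$ proves (17). The function $\varphi$ is convex and decreasing, and $\varphi(x)\ge c/(2x)-\sqrt c\,x^{-3/2}$ for $x>0$.

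Now take the taxonomy (8). All its cells have probability at least $\delta/K\ge\beta$.

**Trials $n\le M$.** Use the statistic $\#\{j\le n:z_j\in B_n,\ g_n(z_j)\le\delta\}$. It has the required form, with $\ell$ the number of earlier trials of type $k_n$. Let $b_1,\dots,b_K$ be the probabilities of the cells. By Jensen's inequality,
$$r_n\ge\sum_{k=1}^Kb_k\,\varphi(nb_k)\ge\frac{cK}{2n}-O(n^{-3/2}).\tag{18}$$
This step applies to any taxonomy that does not change with time and has $K$ cells of positive probability.

**Trials $n>M$.** Suppose $k_n=k<K$, and use the statistic $\#\{j\le n:x_j=k,\ y_j\le\delta\}$. The contribution of the first $M$ trials is fixed by their types. Also $p_n^*=y_n$. So the statistic has the required form, with $\ell=\#\{i:M<i<n,\ k_i=k\}$. By Jensen's inequality again,
$$r_n\ge\frac{K-1}K\,\varphi\Bigl(\frac{n-M}K\Bigr)\ge\frac{c(K-1)}{2(n-M)}-O\bigl((n-M)^{-3/2}\bigr).$$

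Summing over both halves gives
$$R_N(\delta)\ge\frac c2\bigl(KH_M+(K-1)H_{N-M}\bigr)-O(1)=(2K-1)\,\frac c2\ln N-O(1).\qquad∎$$
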